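# An $O(N\log N)$ Eigenbasis Transform for Grassmann, Dual Polar and Related Distance-Regular Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct explicit orthonormal eigenbases for the dual polar graphs of all six types, over every finite field. On a graph with $N$ vertices, a vector can be expanded in this basis, or recovered from its coefficients, with $O(N\log N)$ operations in parallel time $O(\log N)$. We prove the same bounds for Johnson graphs, Grassmann graphs, and the other families of distance-regular graphs of unbounded diameter listed in the survey of van Dam, Koolen and Tanaka. The implied constants are absolute. The algorithms are non-iterative, and use exact complex arithmetic with precomputed coefficients.

## 1 Introduction

The vertices of a dual polar graph are the maximal totally singular subspaces of a finite symplectic, orthogonal or unitary space. Two vertices are adjacent when they meet in a hyperplane of each. The Grassmann graph $J_q(n,k)$ is defined by the same rule on all $k$-dimensional subspaces of $\mathbb F_q^n$. Both are finite-field relatives of the Johnson graph $J(n,k)$. We show that all of these graphs have orthonormal eigenbases with a fast transform.

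In the spectral analysis of Diaconis [6], data on the vertices of such a graph are studied through their projections onto its eigenspaces. For Johnson graphs, Filmus [8] described an orthogonal eigenbasis. Abascal, Bah, Banuelos, Uminsky and Vasquez [1] found a product formula for the coefficients of its defining polynomials. They used it to generate the basis in time $O(k^2N^2)$, and to compute projections in parallel time $O(n)$ with unlimited processors. Iglesias and Natale [12] expand a vector in this basis with $O(nN)$ operations; see also [11].

Less is known over finite fields. The general projection algorithm of Driscoll, Healy and Rockmore [7] is quadratic in $N$. That of Maslen, Orrison and Rockmore [13] multiplies repeatedly by the adjacency matrix. For Grassmann graphs, Srinivasan [16] constructed an orthogonal eigenbasis, and Perles and Weinstein [15] recently showed how to multiply by any distance-dependent matrix in $O_q(N\log N)$ operations. For symplectic dual polar graphs, Bernard, Crampé and Vinet [2] used the characters of an abelian group to reduce the adjacency matrix to weighted subspace lattices. Related decompositions appear in Stanton's addition theorems [17].

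We treat the following families, which are those of unbounded diameter listed in [5, §3].

- **(A)** Johnson, Odd, doubled Odd and folded Johnson graphs.
- **(B)** Grassmann, doubled Grassmann and twisted Grassmann graphs.
- **(C)** Dual polar graphs of all six types, half dual polar graphs, Ustimenko graphs and Hemmeter graphs.
- **(D)** Polygons; Hamming and Doob graphs; halved, folded and folded halved cubes; bilinear, alternating, Hermitian and quadratic forms graphs.

Our model is the usual linear circuit. An *operation* forms $\alpha u+\beta v$ from two earlier values $u,v$, and *parallel time* is the depth of the circuit. The complex constants $\alpha,\beta$ and the wiring depend only on the graph, and we do not charge for preparing them.

**Theorem 1.** *Every graph in (A)–(D) with $N\ge2$ vertices has an orthonormal eigenbasis of $\mathbb C^N$ for which the change of basis and its inverse each take $O(N\log N)$ operations and $O(\log N)$ parallel time. The implied constants do not depend on the family, the diameter or the field.*

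Case (D) is the ordinary fast Fourier transform, and case (B) is obtained by factoring Srinivasan's basis. The main work is case (C). For three of the six types, the group used in [2] becomes nonabelian, and we know of no earlier explicit orthogonal eigenbasis. In these types the reduction leaves an additional operator on a space of dimension up to $q^d$, where $d$ is the diameter. We show that this operator is a sum over the reflections of a space of dimension at most two, and we diagonalize it directly.

## 2 An Orthogonal Basis for Grassmann Graphs

Let $F=\mathbb F_q$, let $\psi$ be a nontrivial additive character of $F$, and put $[i]=1+q+\dots+q^{i-1}$. For an $n$-dimensional space $V$, let $\mathcal L(V)$ have an orthonormal basis $\delta_M$ indexed by all subspaces $M\le V$. The *up operator* $U$ sends $\delta_M$ to the sum of the $\delta_{M'}$ with $M'\supset M$ and $\dim M'=\dim M+1$. Set
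$$u(n,j,k)=\big(q^j[k+1-j][n-k-j]\big)^{1/2}.$$

**Definition 2.1.** A *chain starting at $j$* is a sequence of unit vectors $g_j,\dots,g_{n-j}$, with $g_k$ supported on subspaces of dimension $k$, such that $Ug_k=u(n,j,k)g_{k+1}$ for $k<n-j$ and $Ug_{n-j}=0$. A *chain basis* is an orthonormal basis of $\mathcal L(V)$ that is a disjoint union of chains.

The adjacency matrix of $J_q(n,k)$ is the restriction of $UU^*-[k]I$ to dimension $k$. Hence the vectors $g_k$ of a chain basis form an eigenbasis of $J_q(n,k)$.

We now give a normalized, dual form of Srinivasan's construction [16]. For $V=0$ there is one chain, consisting of $\delta_0$. Otherwise write $V=V'\oplus\langle p\rangle$. Every subspace of $V$ is either $M+\langle p\rangle$ or $M_\lambda=\{a+\lambda(a)p:a\in M\}$, for a unique $M\le V'$ and, in the second case, a unique $\lambda\in M^*$. For $v\in M$ and $k=\dim M$, define
$$P(M)=\delta_{M+\langle p\rangle},\qquad W_v(M)=q^{-k/2}\sum_{\lambda\in M^*}\psi(\lambda(v))\,\delta_{M_\lambda}.$$
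These vectors form an orthonormal basis of $\mathcal L(V)$. Extend $P$ and $W_0$ linearly to $\mathcal L(V')$. For $v\ne0$, regard $W_v$ as a linear map on $\mathcal L(V'/\langle v\rangle)$.

**Theorem 2** (after Srinivasan). *Given chain bases for $V'$ and the spaces $V'/\langle v\rangle$, the following sequences form a chain basis for $V$.*

1. *The image under $W_v$ of each chain for $V'/\langle v\rangle$, for every $v\ne0$.*
2. *For each chain $(g_k)$ for $V'$ starting at $j$, the sequences*
$$g_k^+=\alpha_kW_0(g_k)+\beta_kP(g_{k-1})\qquad(j\le k\le n-j),$$
$$g_k^-=-\beta_kW_0(g_k)+\alpha_kP(g_{k-1})\qquad(j<k<n-j).$$

*Here undefined vectors are zero, empty sequences are omitted, and*
$$\alpha_k=\sqrt{\frac{q^{k-j}[n-k-j]}{[n-2j]}},\qquad \beta_k=\sqrt{\frac{[k-j]}{[n-2j]}}.$$

*Proof.* Since $\alpha_k^2+\beta_k^2=1$ and $\beta_j=\alpha_{n-j}=0$, the vectors form an orthonormal basis. With $M'$ ranging over the subspaces of $V'$ that cover $M$,
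$$UP(M)=\sum_{M'}P(M'),\qquad UW_v(M)=q^{1/2}\sum_{M'}W_v(M')+\mathbf 1_{v=0}\,q^{k/2}P(M).$$
The sequences in (1) are chains because $q^{1/2}u(n-2,j,k-1)=u(n,j+1,k)$.

For (2), put $x=k-j$ and $y=n-k-j$. Then
$$UW_0(g_k)=\sqrt{q^{j+1}[x+1][y-1]}\;W_0(g_{k+1})+q^{k/2}P(g_k),\qquad UP(g_{k-1})=\sqrt{q^j[x][y]}\;P(g_k)$$
whenever the vector on the left is defined. Substituting, and using $q^x+[x]=[x+1]$ and $[y]-1=q[y-1]$, gives $Ug_k^+=u(n,j,k)g_{k+1}^+$ and $Ug_k^-=u(n,j+1,k)g_{k+1}^-$. ∎

The images of $P$ and $W_0$ have disjoint supports. Thus a nonzero entry of a basis vector is a product of at most $n$ factors, one from each step of the recursion.

The construction also applies to subsets of an $n$-set, with $q=1$, with $W_0(M)=\delta_M$, and without (1). Up to scaling, it then gives the basis of [1, 8].

## 3 An Orthogonal Basis for Dual Polar Graphs

### 3.1 Coordinates and Adjacency

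Let $d\ge1$ and $V=F^d\oplus V_0\oplus F^d$, with vectors written $(a,z,y)$. In the unitary cases $q=r^2$ and $\bar c=c^r$. In the other cases the bar is the identity. The six types are as follows.

| Type | $V_0$ | Form on $V$ | $e$ |
|---|---|---|---|
| Symplectic: $C_d(q)$ | $0$ | $y\cdot a'-a\cdot y'$ | $1$ |
| Orthogonal: $D_d(q)$, $B_d(q)$, ${}^2D_{d+1}(q)$ | $0$, $F$, $\mathbb F_{q^2}$ | $y\cdot a-\kappa(z)$ | $0$, $1$, $2$ |
| Unitary: ${}^2A_{2d-1}(r)$, ${}^2A_{2d}(r)$ | $0$, $F$ | $y\cdot\bar a'+a\cdot\bar y'-h(z,z')$ | $\frac12$, $\frac32$ |

In the orthogonal cases $\kappa(z)$ is $0$, $z^2$ or $z^{q+1}$, and $h(z,z')=\kappa(z+z')-\kappa(z)-\kappa(z')$. In the unitary cases $h(z,z')=z\bar z'$. For even $q$ the graphs $B_d(q)$ and $C_d(q)$ are isomorphic, so we take $q$ odd in type $B_d$. Then $h$ is always nondegenerate.

The graph has $N=\prod_{i=0}^{d-1}(1+q^{i+e})$ vertices. Its adjacency matrix $A$ has the eigenvalues
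$$q^e[d-l]-[l],\qquad 0\le l\le d.\tag{1}$$
These facts are in [4, §9.4].

**Definition 3.1.** A *triple* $(M,\varphi,b)$ consists of a subspace $M\le F^d$, a linear map $\varphi:M\to V_0$, and a sesquilinear form $b$ on $M$, linear in its first argument. In the symplectic, orthogonal and unitary cases respectively, we require
$$b(a,a')=b(a',a),\qquad b(a,a)=\kappa(\varphi(a)),\qquad b(a,a')+\overline{b(a',a)}=h(\varphi(a),\varphi(a')).$$

Triples correspond bijectively to vertices through
$$L(M,\varphi,b)=\{(a,\varphi(a),y):a\in M,\ y\cdot\bar a'=b(a,a')\text{ for all }a'\in M\}.$$
To see this, let $M$ be the projection of a vertex $L$ to the first summand. A vector $(0,z,y)\in L$ has $z=0$, since $V_0$ is anisotropic, and $y$ annihilates $\bar M$. By counting dimensions, every such $y$ occurs. So $L$ has the displayed form, and the conditions in Definition 3.1 say exactly that it is totally singular.

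For fixed $M$ and $\varphi$, the allowed forms $b$ make up one coset of the group $Z_M$ of symmetric, alternating or skew-Hermitian forms on $M$. If $\dim M=k$, its order $\zeta_k$ is $q^{k(k+1)/2}$, $q^{k(k-1)/2}$ or $q^{k^2/2}$. In every case
$$|V_0|\,\zeta_{k+1}/\zeta_k=q^{k+e}.\tag{2}$$

Call $(z,c)\in V_0\times F$ *admissible* if $c=\kappa(z)$ in the orthogonal cases, or if $c+\bar c=h(z,z)$ in the unitary cases. In the symplectic case every pair is admissible.

**Lemma 1.** *Distinct triples $(M,\varphi,b)$ and $(M',\varphi',b')$ are adjacent exactly when one of the following holds.*

1. *One triple is the restriction of the other to a hyperplane.*
2. *$M=M'$, and for some nonzero $\lambda\in M^*$ and admissible $(z,c)$,*
$$\varphi'(a)=\varphi(a)+\lambda(a)z,\qquad b'(a,a')=b(a,a')+\lambda(a)\Big(h(z,\varphi(a'))+c\,\overline{\lambda(a')}\Big).\tag{3}$$

*Proof.* The intersection of the two vertices projects onto
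$$Y=\{a\in M\cap M':\varphi(a)=\varphi'(a),\ b(a,\cdot)=b'(a,\cdot)\text{ on }M\cap M'\},$$
with a kernel of dimension $d-\dim(M+M')$. So adjacency means that $Y$ is a hyperplane of $M+M'$. If $M\neq M'$, this is case (1).

If $M=M'$, write $Y=\ker\lambda$. Then $\varphi'=\varphi+\lambda z$ for some $z$, and
$$(b'-b)(a,a')=\lambda(a)\big(h(z,\varphi(a'))+\overline{\mu(a')}\big)$$
for some $\mu\in M^*$. Subtract the conditions of Definition 3.1 for the two triples. In the three cases, what remains is
$$\lambda\otimes\mu=\mu\otimes\lambda,\qquad \lambda(a)\mu(a)=\kappa(z)\lambda(a)^2\ \text{ for all }a,\qquad \lambda\otimes\bar\mu+\mu\otimes\bar\lambda=h(z,z)\,\lambda\otimes\bar\lambda.$$
Each is equivalent to $\mu=\bar c\lambda$ with $(z,c)$ admissible. For the second, use that the vectors outside $\ker\lambda$ span $M$. ∎

Choose a nonzero vector on each line of $V_0$, taking $1$ when $V_0=F$. Let $\mathcal R$ be the set of admissible pairs $(z,c)$ with $z$ one of the chosen vectors. By Lemma 1,
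$$A=U_\Gamma+U_\Gamma^*+S+\sum_{(z,c)\in\mathcal R}(B_{z,c}-I).\tag{4}$$
The operators here act on a triple as follows.

- $U_\Gamma$ sums its extensions to one dimension higher.
- $S$ sums its neighbors with the same $M$ and $\varphi$.
- $B_{z,c}$ sums the triples (3) over all $\lambda\in M^*$, including zero.

For $(z,c)\in\mathcal R$ we have $c\ne0$ and $c+\bar c=h(z,z)$. We associate to this pair the reflection of $V_0$ given by
$$\sigma_{z,c}(\xi)=\xi-\frac{h(\xi,z)}{\bar c}\,z.$$

### 3.2 Reduction to Subspace Lattices

In the unitary cases, write $\operatorname{Tr}$ and $\operatorname{Nm}$ for the trace and norm from $F$ to $\mathbb F_r$. Take $\psi=\psi_0\circ\operatorname{Tr}$, with $\psi_0$ a nontrivial additive character of $\mathbb F_r$, and fix $\gamma\in F\setminus\mathbb F_r$.

**Lemma 2.** *For each character $\chi$ of $Z_{F^d}$ there is a subspace $R$ such that $\chi$ factors through restriction to $M$ exactly when $M\supseteq R$.*

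*In the orthogonal and unitary cases, $R$ has a basis $a_1,a_1',\dots,a_m,a_m'$, with possibly one further vector $a_0$ in the unitary cases, such that $\chi$ is the restriction of*
$$\tilde\chi(b)=\psi\Big(\sum_{i=1}^m b(a_i,a_i')+\gamma\,b(a_0,a_0)\Big).$$
*The last term is omitted when there is no $a_0$.*

*Proof.* Given $M$ and $M'$, choose a basis of $F^d$ in which both are coordinate subspaces. The group $Z_{F^d}$ is the direct sum of its subgroups supported on the entries $(i,j)$ and $(j,i)$. Hence an element vanishing on $M\cap M'$ is the sum of one vanishing on $M$ and one vanishing on $M'$. The subspaces through which $\chi$ factors are therefore closed under intersection. Let $R$ be the smallest.

Extend $\chi$ from $Z_R$ to all sesquilinear forms on $R$. In a basis, the extension is $b\mapsto\psi(\sum t_{ij}b_{ij})$ for some matrix $t$. Its restriction to $Z_R$ depends only on $t-\bar t^{\,\mathsf T}$. This matrix is alternating or skew-Hermitian, and a change of basis acts on it by congruence.

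By the classification of such forms, we may make it a direct sum of blocks $\left(\begin{smallmatrix}0&1\\-1&0\end{smallmatrix}\right)$, a zero block, and, in the unitary cases, at most one block $(\gamma-\bar\gamma)$. We may then replace $t$ by the matrix with corresponding blocks $\left(\begin{smallmatrix}0&1\\0&0\end{smallmatrix}\right)$, $0$ and $(\gamma)$. The zero block is empty because $R$ is minimal. ∎

For each $\chi$, fix this basis and a complement $C$ of $R$ in $F^d$, and put $\rho=\dim R$. When $V_0=0$ the basis is not needed, and we set $\tilde\chi=\chi$, put $m=0$ and omit $a_0$.

Let $\eta$ be a character of $\operatorname{Hom}(C,V_0)$. As in Lemma 2, there is a smallest $R'\le C$ such that $\eta(\varphi)$ depends only on $\varphi|_{R'}$. Put $R_0=R\oplus R'$. Then $\tilde\chi(b)$ and $\eta(\varphi)$ are defined for every triple with $M\supseteq R_0$.

**Definition 3.2.** Let $x,\xi\in V_0^m$ and $w\in F$, and let $M\supseteq R_0$ have dimension $k$. The vector $E_{\chi,\eta,x}(\xi,w,M)$ is supported on the triples $(M,\varphi,b)$ with $\varphi(a_i)=x_i-\xi_i$ for $1\le i\le m$ and $\varphi(a_0)=w$. On these it takes the value
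$$\big(\zeta_k|V_0|^{m+k-\rho}\big)^{-1/2}\;\tilde\chi(b)\,\eta(\varphi)\,\psi\Big(\sum_{i=1}^m h(\xi_i,\varphi(a_i'))\Big).\tag{5}$$
The variable $w$ is omitted when there is no $a_0$.

These vectors form an orthonormal basis of $\mathbb C^N$. Indeed, for each $M$ they arise from two Fourier transforms, the first in $b$ and the second in the variables $\varphi(a_i')$ and $\varphi|_{M\cap C}$.

Let $H$ be the space with orthonormal basis $\delta_\xi\otimes\delta_w$, and let
$$\mathcal R_\eta=\{(z,c)\in\mathcal R:\eta(\lambda z)=1\text{ for all }\lambda\in C^*\}.$$
Define an operator on $H$ by
$$K=\sum_{(z,c)\in\mathcal R_\eta}\Pi(\sigma_{z,c})\otimes G_c,\qquad G_c\,\delta_w=\sum_{s\in F}\psi\big(-\gamma s(\bar w+c\bar s)\big)\,\delta_{w+s}.$$
Here $\Pi(\sigma)\delta_\xi=\delta_{(\sigma\xi_1,\dots,\sigma\xi_m)}$, and the factor $G_c$ is omitted when there is no $a_0$.

**Theorem 3.** *Fix $\chi,\eta,x$, and identify the span of the vectors $E_{\chi,\eta,x}(\xi,w,M)$ with $H\otimes\mathcal L(F^d/R_0)$. This space is invariant under $A$. On its part with $\dim M=k$, the matrix $A$ acts as*
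$$q^{(k+e)/2}\,I\otimes U+q^{(k-1+e)/2}\,I\otimes U^*+(S_k-|\mathcal R|)\,I+q^{m+k-\rho}\,K\otimes I,$$
*where $S_k$ is the sum of $\chi$ over the forms of rank one in $Z_M$.*

*Proof.* We evaluate the terms of (4).

Apart from its normalization, (5) is unchanged when a triple is extended. By (2), $U_\Gamma$ therefore acts as $q^{(k+e)/2}I\otimes U$. It preserves each of the mutually orthogonal spaces indexed by $(\chi,\eta,x)$, so its adjoint does too. This gives the first two terms.

The operator $S$ adds to $b$ each form of rank one in $Z_M$, so it acts by the scalar $S_k$. This scalar depends only on $\chi$ and $k$, because any two choices of $M$ are related by an isomorphism fixing $R$ pointwise.

For $B_{z,c}$, fix $M$ and write $f_\varphi=\sum_b\tilde\chi(b)\delta_{(M,\varphi,b)}$. Let $\Delta_\lambda$ be the form added to $b$ in (3). Then
$$B_{z,c}f_\varphi=\sum_{\lambda\in M^*}\tilde\chi(-\Delta_\lambda)\,f_{\varphi+\lambda z}.$$
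By Lemma 2, this operator is a tensor product, with one factor for each of the summands $M\cap C$, $\langle a_0\rangle$ and $\langle a_i,a_i'\rangle$ of $M$.

The factor for $M\cap C$ is the sum of the translations by $\lambda z$. It multiplies $\eta$ by $q^{k-\rho}$ if $(z,c)\in\mathcal R_\eta$, and by zero otherwise. The factor for $\langle a_0\rangle$ is $G_c$.

In the coordinates $(v,y)=(\varphi(a_i),\varphi(a_i'))$, the factor for $\langle a_i,a_i'\rangle$ is
$$\delta_{(v,y)}\longmapsto\sum_{s,t\in F}\psi\big(-s\,h(z,y)-cs\bar t\,\big)\,\delta_{(v+sz,\;y+tz)}.$$
Apply it to $\sum_y\psi(h(\xi_i,y))\,\delta_{(x_i-\xi_i,\,y)}$. Since $h(z,z)-c=\bar c$, the coefficient of $\delta_{(x_i-\xi_i+sz,\,y')}$ is
$$\sum_t\psi\big(h(\xi_i-sz,\,y'-tz)-cs\bar t\,\big)=\psi\big(h(\xi_i-sz,y')\big)\sum_t\psi\big(\bar t\,(\bar cs-h(\xi_i,z))\big).$$
The last sum is $q$ if $s=h(\xi_i,z)/\bar c$, and zero otherwise. So this factor preserves $x_i$, replaces $\xi_i$ by $\sigma_{z,c}(\xi_i)$, and multiplies by $q$. Multiplying the factors and summing over $\mathcal R$ gives the last term. ∎

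### 3.3 Diagonalizing $K$

The matrices $G_c$ occur only in type ${}^2A_{2d}(r)$. Up to scaling they are operators of a Weil representation [9], and we verify directly the properties we need. Let $T=\{\tau\in F:\tau\bar\tau=1\}$. For $c+\bar c=1$, the reflection $\sigma_{1,c}$ is multiplication by $\tau_c=1-1/\bar c$.

**Lemma 3.** *The map $c\mapsto\tau_c$ is a bijection onto $T\setminus\{1\}$. Setting $\omega(1)=I$ and $\omega(\tau_c)=-G_c/r$ defines a unitary representation of $T$. Each $\omega(\tau_c)$ is the Fourier matrix of $(F,+)$ multiplied on both sides by unitary monomial matrices. Moreover, $\sum_cG_c=rI$.*

*Proof.* Put $t=\operatorname{Tr}(\gamma c)=\gamma+(\bar\gamma-\gamma)\bar c$. As $c$ varies, $t$ runs once through $\mathbb F_r$, and $\tau_c=(t-\bar\gamma)/(t-\gamma)$. This proves the first claim.

Write $G^{(t)}$ for $G_c$. Expanding its definition gives the entries
$$G^{(t)}(w',w)=\psi_0\Big(-t\operatorname{Nm}w'+(\operatorname{Tr}\gamma-t)\operatorname{Nm}w+\operatorname{Tr}\big((t-\gamma)w'\bar w\big)\Big).$$
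Since $t\neq\gamma$, this gives the stated factorization and shows that $G^{(t)}/r$ is unitary. The coefficient of $t$ in the argument is $-\operatorname{Nm}(w'-w)$, so summing over $t$ gives $rI$.

It remains to check the group law. Put $D=\operatorname{Tr}\gamma-t-t'$ and $y=(t'-\gamma)w'+(t-\bar\gamma)w$. Then
$$(G^{(t')}G^{(t)})(w',w)=\psi_0\big(-t'\operatorname{Nm}w'+(\operatorname{Tr}\gamma-t)\operatorname{Nm}w\big)\sum_{v\in F}\psi_0\big(D\operatorname{Nm}v+\operatorname{Tr}(y\bar v)\big).$$
If $D=0$, the two elements of $T$ are inverse to each other and $y=(\bar\gamma-t)(w'-w)$. The product is then $r^2I$, as required.

If $D\ne0$, completing the square shows that the sum is $-r\,\psi_0(-\operatorname{Nm}y/D)$, since each nonzero norm is taken $r+1$ times. Set $t''=(\operatorname{Nm}\gamma-tt')/D$. We have
$$(t-\gamma)(t'-\gamma)=-D(t''-\gamma),\qquad t+\frac{\operatorname{Nm}(t-\gamma)}D=t'+\frac{\operatorname{Nm}(t'-\gamma)}D=t''.$$
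The first identity shows that $t''$ corresponds to the product in $T$. Expanding $\operatorname{Nm}y$ and using both identities gives $G^{(t')}G^{(t)}=-rG^{(t'')}$. ∎

**Theorem 4.** *The operator $K$ has an orthonormal eigenbasis whose change of basis consists of a bounded number of stages. Each stage is a unitary monomial matrix or a direct sum of Fourier matrices of abelian groups of order at most $q+1$.*

*Proof.* The vectors $z$ with $\eta(\lambda z)=1$ for all $\lambda$ form a subspace of $V_0$, so the following cases are exhaustive. We write $J$ for an all-ones matrix, which a cyclic Fourier matrix diagonalizes.

*Case I: $\mathcal R_\eta$ is empty.* Then $K=0$.

*Case II: orthogonal type, with $|\mathcal R_\eta|=1$.* Then $K=\Pi(\sigma)$ for an involution $\sigma$. Use $\delta_\xi$ when $\sigma\xi=\xi$, and $(\delta_\xi\pm\delta_{\sigma\xi})/\sqrt2$ otherwise.

*Case III: type ${}^2D_{d+1}$, with $\mathcal R_\eta=\mathcal R$.* Here $\sigma_{z,c}(\xi)=-z^{1-q}\xi^q$. So the reflections are the maps $\xi\mapsto\tau\xi^q$ with $\tau^{q+1}=1$. These scalars $\tau$ act freely on the nonzero elements of $V_0^m$. Apply a cyclic Fourier transform on each orbit. The operator $K$ annihilates the nonconstant Fourier vectors. On the constant vectors and $\delta_0$ it acts as $q+1$ times a permutation of order at most two, which we treat as in Case II.

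*Case IV: type ${}^2A_{2d}$, with $\mathcal R_\eta=\mathcal R$ and no $a_0$.* Then $K=\sum_{\tau\in T\setminus\{1\}}\Pi(\tau)$. It is $r$ on $\delta_0$, and $J-I$ on each nonzero $T$-orbit.

*Case V: as in Case IV, but with $a_0$.* By Lemma 3,
$$K=-r\sum_{\tau\in T\setminus\{1\}}\Pi(\tau)\otimes\omega(\tau),$$
and this is $rI$ on the part with $\xi=0$. In each nonzero $T$-orbit choose a representative $\xi$, and pass to the orthonormal vectors $\delta_{\tau\xi}\otimes\omega(\tau)\delta_w$. By Lemma 3, this change of basis has the required form. For fixed $w$, the operators $\Pi(\tau)\otimes\omega(\tau)$ permute these $r+1$ vectors regularly. Hence $K$ acts on them as $-r(J-I)$. ∎

### 3.4 Coefficients of the Eigenvectors

Fix $\chi,\eta,x$, an eigenvector $\Phi$ of $K$ from Theorem 4 with eigenvalue $\nu$, and a chain $(g_i)$ for $F^d/R_0$ starting at $j$. Put $k_0=\dim R_0$.

By Theorem 3, the vectors $\Phi\otimes g_{k-k_0}$ span an invariant subspace. On it, $A$ is a real symmetric tridiagonal matrix of order at most $d+1$, with entries
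$$A_{k,k}=S_k-|\mathcal R|+\nu q^{m+k-\rho},\qquad A_{k,k+1}=q^{(k+e)/2}\,u(d-k_0,\,j,\,k-k_0).\tag{6}$$
Its off-diagonal entries are positive, so its eigenvalues are simple. They lie among the known integers (1). Its unit eigenvectors $\Theta$ are therefore obtained from a three-term recurrence, with no numerical iteration.

**Theorem 5.** *The vectors $\sum_k\Theta_k\,\Phi\otimes g_{k-k_0}$, over all the choices above, form an orthonormal eigenbasis of the dual polar graph. The entry of such a vector at $(M,\varphi,b)$ is*
$$\big(\zeta_k|V_0|^{m+k-\rho}\big)^{-1/2}\,\tilde\chi(b)\,\eta(\varphi)\,\psi\Big(\sum_ih(\xi_i,\varphi(a_i'))\Big)\,\Phi(\xi,\varphi(a_0))\;g_{k-k_0}(M/R_0)\;\Theta_k,$$
*where $k=\dim M$ and $\xi_i=x_i-\varphi(a_i)$. The entry is zero if $M\not\supseteq R_0$ or if the chain has no vector of index $k-k_0$.*

*Proof.* We start from the orthonormal basis of Definition 3.2, and make unitary changes of basis on $H$, on $\mathcal L(F^d/R_0)$, and along each chain. The last of these diagonalizes (6). For fixed $\chi,\eta,x$, a triple lies in the support of at most one vector $E_{\chi,\eta,x}(\xi,w,M)$, which gives the formula. ∎

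### 3.5 Example for $B_2(3)$

This graph has 40 vertices. Here $S_k=0$ and $|\mathcal R|=1$, and the only reflection is $\xi\mapsto-\xi$.

- If $\chi$ and $\eta$ are trivial, we use the chains of $F^2$. The chain of length three has diagonal $(0,2,8)$ and off-diagonal $(\sqrt{12},6)$, giving the eigenvalues $12,2,-4$. Each of the three chains of length one gives $2$.
- If $\chi$ is trivial and $\eta$ is one of the eight nontrivial characters, then (6) is $\left(\begin{smallmatrix}-1&3\\3&-1\end{smallmatrix}\right)$, with eigenvalues $2,-4$.
- If $\chi$ is one of the two nontrivial characters, then $R=F^2$ and there are three choices of $x$. The eigenvalues $1,1,-1$ of $K$ give $2,2,-4$.

The eigenvalues $12,2,-4$ thus occur $1$, $24$ and $15$ times, which are the known multiplicities.

## 4 The Algorithm

Each procedure returns the inner products of a function $f$ with the basis vectors.

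**Algorithm 1.** $\mathrm{Grassmann}(V,k,f)$

1. If $k=0$ or $k=\dim V$, return $f$.
2. For each $k$-dimensional $M\le V'$, take the Fourier transform of $\lambda\mapsto f(M_\lambda)$. This gives the coefficients at the vectors $W_v(M)$.
3. Recurse with $(V',k-1)$ on the $P$-coefficients, with $(V',k)$ on the $W_0$-coefficients, and with $(V'/\langle v\rangle,k-1)$ on the $W_v$-coefficients for each $v\ne0$.
4. For each chain that occurs in both of the first two calls, apply the $2\times2$ rotation of Theorem 2.

**Algorithm 2.** $\mathrm{DualPolar}(f)$

1. For each $(M,\varphi)$, take the Fourier transform in $b$ over its coset of $Z_M$.
2. For each $(\chi,M)$, take the Fourier transform in the variables $\varphi(a_i')$ and $\varphi|_{M\cap C}$. Relabel by $x_i=\varphi(a_i)+\xi_i$.
3. For each $(\chi,\eta,x,M)$, change to the eigenbasis of $K$.
4. For each $(\chi,\eta,x,\Phi)$ and each $k$, run Algorithm 1 in the variable $M/R_0$.
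5. Along each chain, change to the eigenbasis of the matrix (6).

### 4.1 Proof of Correctness

Algorithm 1 performs the changes of basis in Theorem 2, so it is correct by induction on $\dim V$.

In Step 1 of Algorithm 2, write the coset as $b_0+Z_M$. Since $\tilde\chi(b_0+\Delta)=\tilde\chi(b_0)\chi(\Delta)$, this step is the Fourier transform of $Z_M$ followed by a diagonal matrix. After Step 2 we hold the coefficients in the basis of Definition 3.2. Steps 3–5 are the three changes of basis in the proof of Theorem 5.

Every step is unitary, and its adjoint is a step of the same kind. Running the adjoints in reverse order gives the inverse transform within the same bounds.

### 4.2 The Remaining Families

We use the standard descriptions of these graphs in [4, Chapter 9] and [5, §3]. Recall that every distance matrix of a distance-regular graph is a polynomial in its adjacency matrix.

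**Lemma 4.** *Suppose that the bounds of Theorem 1 hold for dual polar graphs, for Johnson graphs, and for Grassmann graphs in the basis of Theorem 2. Then they hold throughout (A)–(C).*

*Proof.* The Odd graph is the distance-$k$ graph of $J(2k+1,k)$. The half dual polar and Ustimenko graphs are the distance 1-or-2 graphs of $B_d(q)$ and $C_d(q)$. In these cases the same basis serves.

The doubled Odd graph is the bipartite double of the Odd graph, and the Hemmeter graph is the extended bipartite double of $C_d(q)$. Their adjacency matrices are the tensor products of $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ with $A$ and $A+I$ respectively. We transform both halves and take normalized sums and differences.

The doubled Grassmann graph is the incidence graph of the $k$- and $(k+1)$-subspaces of $F^{2k+1}$. Every chain passes through both dimensions, and the vectors $(g_k\pm g_{k+1})/\sqrt2$ form an eigenbasis.

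On $J(2k,k)$, complementation is a distance matrix, so every basis vector is even or odd under it. The even vectors give an eigenbasis of the folded Johnson graph. We lift $f$ to an even function, scale by $1/\sqrt2$, transform, and keep the even coefficients.

Munemasa [14] proved that the twisted Grassmann graph is obtained from a Grassmann graph by Godsil–McKay switching. Such a switching conjugates the adjacency matrix by a direct sum of an identity matrix and $s\times s$ blocks $\frac2sJ-I$ [10]. This matrix is orthogonal, and it can be applied with $O(N)$ operations in parallel time $O(\log N)$. ∎

### 4.3 Projecting onto Eigenspaces

**Corollary 1.** *Let $f$ be a function on a graph in (A)–(D) with $N\ge 2$ vertices and diameter $d$. Each of the following takes $O(N\log N)$ arithmetic operations:*

1. *projecting $f$ onto one eigenspace;*
2. *finding the norms of all $d+1$ projections;*
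3. *multiplying $f$ by a fixed matrix whose entries depend only on distance.*

*Proof.* Apply the transform of Theorem 1. For (2), add the squared moduli of the coefficients belonging to each eigenvalue. For (1) and (3), scale the coefficients and invert the transform. ∎

## 5 Computational Complexity

### 5.1 Runtime of the Transforms

We use one classical fact. There is an absolute constant $c_0$ such that the unitary Fourier transform of an abelian group of order $s$ takes at most $c_0s\log_2s$ operations, in parallel time at most $c_0\log_2s$. To obtain it, split the group into cyclic factors and reduce each to radix-two transforms by Bluestein's method [3].

**Theorem 6.** *Algorithms 1 and 2 use $O(N\log N)$ operations, with absolute constants.*

*Proof.* Put $c_1=c_0+1$. We show by induction that Algorithm 1 uses at most $c_1k(n-k)\log_2q$ operations per coordinate. This suffices because $N\ge q^{k(n-k)}$.

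Let $0<k<n$. The recursive calls partition the coordinates. A $P$-coordinate is charged at most
$$c_1(k-1)(n-k)\log_2q+1,\tag{7}$$
and any other coordinate at most
$$c_0k\log_2q+c_1k(n-k-1)\log_2q+1.\tag{8}$$
Both quantities are at most $c_1k(n-k)\log_2q$.

Steps 1–3 of Algorithm 2 consist of a bounded number of stages. Each is a monomial matrix or a direct sum of abelian Fourier matrices, so each costs $O(N\log N)$. Step 4 is a direct sum of Grassmann transforms and has the same bound. Step 5 has blocks of order at most $d+1$, so it costs at most $(d+1)N$. Finally, $d\le\log_2N$. ∎

### 5.2 Comparison with Earlier Algorithms

A dual polar graph has valency $q^e[d]$. This is $2^{\Theta(\sqrt{\log N})}$ for fixed $q$, and about $N^{2/3}$ for $C_2(q)$. In both regimes, our whole transform is asymptotically cheaper than a single step of a power or Lanczos iteration that applies $A$ edge by edge.

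For Grassmann graphs and fixed $q$, the multiplication and projection bounds of Corollary 1 are already in [15]. Our derivation works over $\mathbb C$ and has a constant independent of $q$.

For Johnson graphs, Algorithm 1 with $q=1$ uses at most $kN$ rotations in the basis of [1]. Indeed, Step 4 uses at most $\binom{n-1}{k-1}$ rotations, so induction gives a total of at most
$$(k-1)\binom{n-1}{k-1}+k\binom{n-1}{k}+\binom{n-1}{k-1}=k\binom nk.$$
This is the factorization of [12], with a sharper count for small $k$.

## 6 Parallelization

**Theorem 7.** *For $q\ge2$, Algorithms 1 and 2 run in parallel time $O(\log N)$.*

*Proof.* The recursive calls in Algorithm 1 are independent. By induction, its depth is at most the larger of (7) and (8), and hence at most $c_1\log_2N$. Algorithm 2 has a bounded number of stages, each made of independent blocks of depth $O(\log N)$. ∎

For $q=1$, Algorithm 1 can have depth of order $n$, which is much larger than $\log N$ when $k$ is small. A different chain basis removes this loss.

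**Theorem 8.** *For $1\le k\le n/2$, the graph $J(n,k)$ has an orthonormal eigenbasis whose transform and inverse take $O(N\log N)$ operations and $O(\log N)$ parallel time.*

*Proof.* For $q=1$, the operators $U$ and $U^*$ generate an action of $\mathfrak{sl}_2$, and chains are the standard orthonormal bases of its irreducible modules. Take chains $(g_i)$ and $(g_i')$ for two disjoint ground sets. Their tensor products span a submodule, which again has a chain basis by the Clebsch–Gordan decomposition. On subsets of size $\ell$, the change of basis is an orthogonal matrix acting on the vectors $g_{\ell-i}\otimes g_i'$. We call the application of these matrices a *merge*.

Divide the ground set into $k$ blocks of size at most $b=\lceil n/k\rceil$. Within each block, merge along a balanced binary tree. A merge on subsets of size $\ell\geq1$ has order at most $\ell+1\le2\ell$, and a merge with $\ell=0$ is the identity. By induction, the transform on the $\ell$-subsets of a block has depth, and cost per coordinate, at most $2\ell\lceil\log_2b\rceil$.

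For each distribution $\ell_1+\dots+\ell_k=k$ of a subset among the blocks, apply the block transforms one after another. Different distributions are handled in parallel. This phase has depth $O(k\log b)$ and uses $O(Nk\log b)$ operations.

Now merge the blocks one at a time. Every matrix has order $s\le b+1$, so this phase also has depth $O(k\log b)$. When block $i$ is merged, the inputs of each matrix have distinct values of $\ell_i$. Its cost $s^2$ is therefore at most the sum of $2\ell_i+1$ over those inputs. All earlier steps preserve $\ell_i$, so there are as many inputs with a given value of $\ell_i$ as there are $k$-subsets with that value. Since $\sum_i(2\ell_i+1)=3k$ for every subset, the phase costs at most $3kN$.

Finally, $N\ge(n/k)^k$ gives $k\log b=O(\log N)$. The transposed merges give the inverse. ∎

*Proof of Theorem 1.* The graphs in (D) are Cayley graphs of abelian groups, so the Fourier transform of the group diagonalizes them. Theorems 6–8 and Lemma 4 cover (A)–(C). ∎

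The parallel time is optimal up to a constant, since the coefficient of the constant eigenvector depends on all $N$ inputs. We do not claim a matching lower bound on the number of operations.

## References

[1] J. Abascal, A. Bah, M. Banuelos, D. Uminsky and O. Vasquez, A non-iterative parallelizable eigenbasis algorithm for Johnson graphs, arXiv:1812.04230.

[2] P.-A. Bernard, N. Crampé and L. Vinet, The Terwilliger algebra of symplectic dual polar graphs, the subspace lattices and $U_q(sl_2)$, *Discrete Math.* 345 (2022).

[3] L. Bluestein, A linear filtering approach to the computation of discrete Fourier transform, *IEEE Trans. Audio Electroacoust.* 18 (1970).

[4] A. E. Brouwer, A. M. Cohen and A. Neumaier, *Distance-Regular Graphs*, Springer, 1989.

[5] E. R. van Dam, J. H. Koolen and H. Tanaka, Distance-regular graphs, *Electron. J. Combin.*, Dynamic Survey DS22 (2016).

[6] P. Diaconis, *Group Representations in Probability and Statistics*, IMS, 1988.

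[7] J. R. Driscoll, D. M. Healy and D. N. Rockmore, Fast discrete polynomial transforms with applications to data analysis for distance transitive graphs, *SIAM J. Comput.* 26 (1997).

[8] Y. Filmus, An orthogonal basis for functions over a slice of the Boolean hypercube, *Electron. J. Combin.* 23 (2016).

[9] P. Gérardin, Weil representations associated to finite fields, *J. Algebra* 46 (1977).

[10] C. D. Godsil and B. D. McKay, Constructing cospectral graphs, *Aequationes Math.* 25 (1982).

[11] M. Hansen, M. Koyama, M. B. A. McDermott, M. E. Orrison and S. Wolff, Computational bounds for doing harmonic analysis on permutation modules of finite groups, arXiv:1910.03722.

[12] R. Iglesias and M. Natale, A fast Fourier transform for the Johnson graph, arXiv:1912.09243.

[13] D. K. Maslen, M. E.Orrison and D. N. Rockmore, Computing isotypic projections with the Lanczos iteration, *SIAM J. Matrix Anal. Appl.* 25 (2003).

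[14] A. Munemasa, Godsil–McKay switching and twisted Grassmann graphs, *Des. Codes Cryptogr.* 84 (2017).

[15] S. A. Perles and O. Weinstein, A fast algorithm for subspace convolution, arXiv:2611.13134.

[16] M. K. Srinivasan, The Goldman–Rota identity and the Grassmann scheme, *Electron. J. Combin.* 21 (2014).

[17] D. Stanton, Three addition theorems for some $q$-Krawtchouk polynomials, *Geom. Dedicata* 10 (1981).
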